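# Testing for integer integration beyond the scalar rate in functional time series with an infinite-dimensional dominant subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to an integer the integration order of a curve-valued time series can be while still being detected as fractional. The curves are fully observed. Their fractional difference is a linear process with iid innovations of bounded kurtosis, coefficients summable to a known order $\beta\in(0,1]$, and long-run covariance eigenvalues of order $j^{-a}$. Up to logarithmic factors, the minimax detection boundary is $T^{-\gamma}$, where the explicit exponent $\gamma$ has three regimes and exceeds the scalar exponent exactly when $a<2\beta+1$. Under the usual summability condition ($\beta=1$), $\gamma=\max\{1/3,\,4/(3a+3)\}$, which exceeds $1/2$ when $a<5/3$. The exponent is attained by an asymptotically standard normal test that discards the leading directions of the data and needs no knowledge of $a$. The same exponent governs estimation. For functional ARFIMA processes with an invertible long-run operator and polynomially decaying innovation eigenvalues, a version of the test detects deviations of order $T^{-1}$ times a power of $\log T$.

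## 1 Introduction

Many time series of curves, such as yield curves and age-specific mortality rates, are strongly persistent. They are usually differenced an integer number of times and then treated as short-range dependent. This practice is supported by the theory of integrated processes in Hilbert space (Chang et al., 2016; Beare et al., 2017). Fractional alternatives were developed by Li et al. (2020, 2023), Durand and Roueff (2020) and Seo and Shang (2024).

Seo and Shang (2025) asked whether the integration order $d$ is an integer. They applied a sequence of KPSS-type tests to the projection of the data on one estimated direction, and discussed local alternatives at a distance of order $1/\log T$. Local Whittle estimators of $d$ also work with a scalar score (Li et al., 2021; Seo and Shang, 2024; Seo et al., 2026b), so their benchmark is the scalar minimax rate of Giraitis et al. (1997). Seo et al. (2026a) use the traces of the autocovariance operators and prove consistency.

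This literature leaves open whether a curve is more informative about $d$ than a scalar. Faster rates are known when independent fractional series are pooled (Robinson and Velasco, 2015), and estimators for evolution equations can exploit many modes of a known basis (Kříž, 2019). A functional time series offers neither. Its eigenfunctions are unknown, its scores are dependent, and all but a few scores are small enough to be swamped by short-run dynamics or measurement error.

We answer the question when the dominant subspace is infinite dimensional and the long-run covariance eigenvalues are of order $j^{-a}$. Under a kurtosis bound and a summability condition of order $\beta\in(0,1]$ (Assumption M), the smallest detectable distance between $d$ and the integers is $T^{-\gamma}$, up to logarithmic factors, where

$$
\gamma=\begin{cases}
\dfrac{\beta}{2\beta+1} & \text{if } a\ge 2\beta+1,\\[2mm]
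\dfrac{\beta}{a} & \text{if } a<2\beta+1,\ \beta\le 1/2,\\[2mm]
\dfrac{4\beta^2}{(2\beta+1)(2\beta+a-1)} & \text{if } a<2\beta+1,\ \beta>1/2.
\end{cases}\tag{1.1}
$$

The first line is the scalar exponent, and the other two are strictly larger. As $a\downarrow1$, the exponent doubles. For $\beta=1$, the eigenvalue decay of Brownian motion ($a=2$) improves $T^{-1/3}$ to $T^{-4/9}$, and any $a<5/3$ gives a semiparametric rate faster than $T^{-1/2}$. The optimal procedure reverses the usual dimension reduction: it removes a growing number of leading directions and uses what remains.

Several of our tools are borrowed. The contrasts are those of generalized quadratic variations (Istas and Lang, 1997). Removing the span of a few sample vectors is the range finder of Halko et al. (2011), and combining several scales resembles multilevel Monte Carlo (Giles, 2008). Lemma A.3 combines the small-ball method (Mendelson, 2015; Simchowitz et al., 2018) with Gaussian smoothing (Oliveira, 2016).

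Section 2 introduces the model. Section 3 presents the test, the lower bound and three extensions, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. For operators and matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\preceq$ is the order of quadratic forms. We put $(x\otimes y)h=\langle y,h\rangle x$. A centered random element $X$ has *kurtosis at most* $\kappa$ if $E\langle X,h\rangle^4\le\kappa(E\langle X,h\rangle^2)^2$ for every $h$. The positive constants $c$ and $C$ may change from line to line. They depend neither on $T$ nor on the member of the class under study.

### 2.2 Fractionally-integrated functional time series

Fix a compact interval $\mathcal D$ with a nonnegative integer in its interior, for example $[-1/2,2]$, and an integer $k\ge\max\mathcal D+1$. Let $L$ be the lag operator and $\Delta=1-L$.

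**Definition 1.** The series $Y_1,\dots,Y_T$ is I($d$), with $d\in\mathcal D$, if

$$
\Delta^kY_t=\Delta^{k-d}v_t\quad(t>k),\qquad v_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}\quad(t\in\mathbb Z).
$$

Here the $\varepsilon_t$ are iid and centered with covariance $C_\varepsilon$, and $\sum_j\|\psi_j\|<\infty$. With $\Psi=\sum_j\psi_j$, the long-run covariance $\Lambda=\Psi C_\varepsilon\Psi^*$ is required to be nonzero.

This is the Type I convention, under which high enough differences are stationary. Initial values and polynomial trends of degree below $k$ are unrestricted, and $k$ can always be increased. The closure of the range of $\Lambda$ is the dominant subspace. We test

$$
H_0:\ d\in\mathbb Z\qquad\text{against}\qquad H_1(\rho):\ \operatorname{dist}(d,\mathbb Z)\ge\rho .
$$

## 3 Testing integer integration

### 3.1 Assumptions

**Assumption M.** The series is I($d$) with $d\in\mathcal D$. For constants $a>1$, $\beta\in(0,1]$ and $B$:

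1. $E\|\varepsilon_t\|^2\le1$, and $\varepsilon_t$ has kurtosis at most $B$.
2. $\|\psi_0\|\le B$, and $\sum_{j\ge1}\min\{1,j/n\}\|\psi_j\|\le Bn^{-\beta}$ for all $n\ge1$.
3. The ordered eigenvalues of $\Lambda$ satisfy $B^{-1}j^{-a}\le\lambda_j\le Bj^{-a}$.

"Uniformly" will mean over all processes that satisfy the stated assumptions with given constants.

Condition M2 follows from $\|\psi_0\|+\sum_j j^\beta\|\psi_j\|\le B$. Thus $\beta=1$ corresponds to the summability condition of Seo and Shang (2025). Their model also has components of lower orders $d_2>d_3>\cdots$. These enter $v_t$ through the filters $\Delta^{d-d_j}$, and M2 then holds with $\beta=\min\{1,d-d_2\}$. In particular, iid measurement error added to an I(1) series leaves $\beta=1$.

Condition M3 replaces their finite-dimensional dominant subspace. It holds if $\Psi$ is boundedly invertible and $C_\varepsilon$ has eigenvalues of order $j^{-a}$. We do not assume independent scores, and we do not require the short-run dynamics to be small in the directions where $\Lambda$ is small.

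### 3.2 Testing all integer orders at once

Fix an integer $K\ge k-\min\mathcal D+2$. The *contrast* at scale $n$ and time $t$ is

$$
W_{n,t}=w_n(L)\Delta^kY_t,\qquad w_n(z)=n^{1-K}(1+z+\dots+z^{n-1})^K .
$$

Integer differences are local filters. Hence, when $d$ is any integer, contrasts from disjoint stretches of time are nearly independent. For other $d$, neighboring contrasts have a correlation of order $|\sin\pi d|$.

The first half of the sample is used to construct a projection $M$. Put

$$
q=\frac{a-1}{2\beta},\qquad \bar N=T^{2\beta/\max\{a,\;2\beta+a-1\}} .
$$

Given integers $N>1$ and $n_0$, define for $l\ge0$

$$
n_l=2^ln_0,\qquad N_l=\min\{\lceil N2^{-\beta l}\rceil,\ \lfloor T/(4Kn_l)\rfloor\}.
$$

Let $M$ project onto the orthogonal complement of

$$
\{W_{n_l,\,k+iKn_l}:\ l\ge0,\ 1\le i\le N_l\}.
$$

For $N=1$ we set $M=I$.

The second half of the sample gives the statistic. For a scale $n$, let $m=\lfloor T/(16Kn)\rfloor$ and $t_i=T-4Kn(i-1)$, and define

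$$
\xi_i=\langle MW_{n,t_i},\,W_{n,t_i-2Kn}\rangle,\qquad
V=\frac{\sum_{i=1}^m\xi_i}{(\sum_{i=1}^m\xi_i^2)^{1/2}} .
$$

**Assumption V.**

1. Either $N=1$, or $\log T\le N=O(\bar N)$ and $n_0\asymp N^q$.
2. $n/T\to0$ and $n^{2\beta+1}/(TN^a)\to\infty$.

Let $\ell_T=\log T$ if $\beta=1/2$ and $N>1$, and let $\ell_T=1$ otherwise.

**Proposition 3.1.** *Suppose that Assumptions M and V hold.*

*(i) Uniformly under $H_0$, $V\overset d\to \mathcal N(0,1)$.*

*(ii) If $\rho_T\big/\big(\ell_T\sqrt{n/(TN)}\big)\to\infty$, then $|V|\overset p\to\infty$ uniformly under $H_1(\rho_T)$.*

The test rejects when $|V|$ exceeds a standard normal critical value. To tune it, take any $c_T\to\infty$ with $c_T\le\log T$, and set

$$
N=1\ \text{ if } a\ge2\beta+1,\qquad N\asymp\bar N/c_T^4\ \text{ otherwise},\qquad
n_0\asymp N^q,\qquad n\asymp c_T(TN^a)^{1/(2\beta+1)}.\tag{3.1}
$$

Assumption V holds because $\bar N^a\le T^{2\beta}$ and $4a>2\beta+1$. Substitution gives $\sqrt{n/(TN)}=O(c_T^{5/2}T^{-\gamma})$.

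**Remark 3.1.** The three regimes have a simple explanation. After about $N$ directions are removed, a long-run variance of order $N^{1-a}$ remains, spread over about $N$ directions. The sampling error of a correlation at scale $n$ falls to $\sqrt{n/(TN)}$, while its bias rises to $n^{-\beta}N^{(a-1)/2}$. Balancing the two gives $(TN^{1-q})^{-\beta/(2\beta+1)}$, so removal helps exactly when $q<1$.

Two constraints limit $N$. The scale $n$ cannot exceed $T$, which gives the second line of (1.1). Learning the directions takes $N$ contrasts of length $N^q$, which gives the third.

**Remark 3.2.** When $N=1$, the proof uses M3 only through $\lambda_1\ge1/B$. The test is then also valid for a dominant subspace of any finite dimension, and it attains the scalar rate.

### 3.3 Optimality

Let $\mathcal R_T(\rho)$ be the infimum, over all tests, of the largest type I error under $H_0$ plus the largest type II error under $H_1(\rho)$, both taken over Assumption M.

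**Proposition 3.2.** *There is $B_0(a,\beta)$ such that, for $B\ge B_0$, we have $\mathcal R_T(\rho_T)\to1$ in each of the following cases, even if only Gaussian processes are admitted:*

*(i) $a>2\beta+1$ and $\rho_T=o(T^{-\gamma})$;*

*(ii) $a<2\beta+1$, $\beta\le1/2$ and $\rho_T=o(T^{-\gamma})$;*

*(iii) $a=2\beta+1$ and $\rho_T\le T^{-\gamma}(\log T)^{-3}$;*

*(iv) $a<2\beta+1$, $\beta>1/2$ and $\rho_T\le T^{-\gamma}(\log T)^{-1/3}$.*

Letting $c_T$ diverge slowly in (3.1) gives our main result.

**Corollary 3.1.** *Under Assumption M with $B\ge B_0$, $\mathcal R_T(\rho_T)\to0$ whenever $T^\gamma\rho_T\to\infty$, except that we require $T^\gamma\rho_T/\log T\to\infty$ if $\beta=1/2$ and $a<2$. Hence the minimax detection boundary is $T^{-\gamma}$ up to a power of $\log T$. It is exactly of order $T^{-\gamma}$ if $a>2\beta+1$, or if $a<2\beta+1$ and $\beta<1/2$.*

**Remark 3.3.** The proofs also cover two oracle problems. First, the construction for case (i), restricted to finitely many coordinates, works for every $a$. So no test based on a fixed number of leading population scores improves on the scalar rate.

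Second, if the eigenfunctions of $\Lambda$ are known, $M$ can remove the first $N$ of them. The conclusions of Lemma A.4 then hold for every $N$, and the choice $N\asymp T^{2\beta/a}/c_T^4$ attains the exponent $\beta/a$. The third line of (1.1) is strictly smaller, so in that regime not knowing the eigenfunctions costs a power of $T$.

### 3.4 Extensions

#### 3.4.1 Unknown eigenvalue decay

Let $N^\circ=\lceil T^{\beta/4}\rceil$, $n^\circ=\lceil T^{1/2}\rceil$ and $W_i^\circ=W_{n^\circ,\,k+iKn^\circ}$. Let $M^\circ$ project onto the orthogonal complement of $W^\circ_1,\dots,W^\circ_{N^\circ}$. With sums over $N^\circ<i\le2N^\circ$, define

$$
\hat a=1+\frac{\log\sum_i\|W_i^\circ\|^2-\log\sum_i\|M^\circ W_i^\circ\|^2}{\log N^\circ}.
$$

**Proposition 3.3.** *Compute $V$ from (3.1) with $\hat a$ in place of $a$, rounding $N$, $n_0$ and $n$ up to powers of two. For each $a>1$, under Assumption M, the conclusion of Proposition 3.1(i) holds. The conclusion of Proposition 3.1(ii) holds if $T^\gamma\rho_T/c_T^{5/2}\to\infty$, with an extra factor $\log T$ in the denominator when $\beta=1/2$.*

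#### 3.4.2 Estimating the integration order

Define

$$
Q_n=\sum_{3T/4<t\le T}\|MW_{n,t}\|^2,\qquad \hat d=k-\tfrac12+\tfrac12\log_2(Q_{2n}/Q_n).
$$

**Proposition 3.4.** *Under Assumptions M and V1, uniformly,*

$$
\hat d-d=O_p\Big(\ell_T\sqrt{n/(TN)}+n^{-\beta}N^{(a-1)/2}+(n/T)^{k-d+1/2}\Big),
$$

*provided that the three terms tend to zero.*

In the first and third regimes of (1.1), take $N=1$ and $N\asymp\bar N$ respectively, with $n\asymp(TN^a)^{1/(2\beta+1)}$. Then $n/T$ is a negative power of $T$, so $\hat d-d=O_p(T^{-\gamma})$ for large $k$. In the second regime, $N\asymp\bar N$, $n\asymp T^{1-\epsilon}$ and large $k$ give $O_p(T^{-\gamma+\epsilon})$ for any small $\epsilon>0$. Every estimator yields a test, so Proposition 3.2 shows that $\gamma$ is also the minimax exponent for estimation.

#### 3.4.3 Functional ARFIMA processes

**Proposition 3.5.** *Suppose that the series is I($d$), that M1 holds and that $\|\psi_j\|\le Be^{-j/B}$. Suppose also that, for some $a>1$, $\lambda_j\ge B^{-1}j^{-a}$ and the $j$th eigenvalue of $C_\varepsilon$ is at most $Bj^{-a}$.*

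*Put $p=\lceil\log^2T\rceil$, $N=\lfloor T/(4p)\rfloor$ and $n=\lceil\log^bT\rceil$. Let $M$ project onto the orthogonal complement of $\{\Delta^kY_{k+ip}:1\le i\le N\}$. If the constant $b$ is large enough, then uniformly $V\overset d\to\mathcal N(0,1)$ under $H_0$, and $|V|\overset p\to\infty$ under $H_1(T^{-1}\log^bT)$.*

This covers a stable functional ARMA process $v_t$ for which $\Psi$ is boundedly invertible and the innovations satisfy M1 and have eigenvalues of order $j^{-a}$. The exponent one does not depend on $a$. We do not prove a lower bound for this smaller class.

## 4 Concluding remarks

Under Assumption M, the decay of the long-run eigenvalues decides whether a curve carries more information about its integration order than a scalar does. When $a<2\beta+1$ it carries polynomially more, and the additional information lies in the directions that principal component methods discard.

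The logarithmic gaps in Corollary 3.1 remain open, as does the exact exponent under summability of order $\beta>1$. The lower bounds concern the whole class M, and structural restrictions on the lower-order components may permit faster rates. Our results are asymptotic and assume fully observed curves. We have not studied finite-sample performance.

## Supplementary Material

## A Preliminaries

All arguments apply along an arbitrary sequence of processes in the class, which gives the uniformity. Let $\mathcal F_t=\sigma(\varepsilon_u:u\le t)$, and put

$$
s=k-d\in[1,K-2],\qquad \delta=|\sin\pi d|\ge2\operatorname{dist}(d,\mathbb Z),\qquad \tau^2=N^{1-a},\qquad \zeta_t=\Psi\varepsilon_t .
$$

At scale $n$, write

$$
g(z)=\sum_{u\ge0}g_uz^u=n^{s-1/2}(1-z)^sw_n(z),\qquad G(h)=\sum_ug_ug_{u+h},
$$

with $g_u=0$ for $u<0$.

**Lemma A.1.** *The following hold uniformly in $d\in\mathcal D$.*

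*(i) $\int_{-\pi}^\pi|g(e^{i\omega})|^2|\omega|^{2\beta}d\omega\le Cn^{-2\beta}$ and $|G(h)-G(0)|\le C|h|/n$. Also $G(0)=G_s+O(n^{-2})$, where $G_s\asymp1$ does not depend on $n$.*

*(ii) $|g_u|\le Cn^{-1/2}(1+u/n)^{-s-1}$. For $u\ge3Kn/2$, this bound holds with an extra factor $\delta$.*

*(iii) $g_*:=\sum_{u<Kn}g_u^2\ge c$.*

*(iv) For $3Kn/2\le h\le3Kn$, we have $|G(h)|\asymp\delta$ and $|G(h+1)-G(h)|\le C\delta/n$.*

*Proof.* With $x=n\omega$,

$$
|g(e^{i\omega})|^2=n\,|2\sin(x/2)|^{2K}\,|2n\sin(x/2n)|^{2s-2K}\le Cn\min\{1,x^{-4}\}.
$$

Integrating, and using $2n\sin(x/2n)=x\{1+O(x^2/n^2)\}$, gives (i). It also gives $|g_u|\le Cn^{-1/2}$.

For $j,h\ge s+1$, the coefficients and the autocovariances of the filter $(1-z)^s$ are

$$
\pi_j=-\frac{\sin\pi s}{\pi}\frac{\Gamma(s+1)\Gamma(j-s)}{\Gamma(j+1)},\qquad
\chi_s(h)=-\frac{\sin\pi s}{\pi}\frac{\Gamma(2s+1)\Gamma(h-s)}{\Gamma(h+s+1)}.\tag{A.1}
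$$

Thus $|\pi_j|\le C\delta j^{-s-1}$. The function $\chi_s$ has constant sign, with $|\chi_s(h)|\asymp\delta h^{-2s-1}$ and $|\chi_s(h+1)-\chi_s(h)|\le C\delta h^{-2s-2}$. The coefficients $w_{n,j}$ of $w_n$ are nonnegative, vanish for $j>K(n-1)$, and sum to $n$. This gives (ii), and (iv) follows from

$$
G(h)=n^{2s-1}\sum_{j,j'}w_{n,j}w_{n,j'}\chi_s(h+j-j').
$$

Finally, $w_n=n^{1/2-s}(1-z)^{-s}g$. The first $Kn$ coefficients of $(1-z)^{-s}$ are positive, with sum at most $Cn^s$. Hence $n\le Cn^{1/2}\sum_{u<Kn}|g_u|\le Cn\sqrt{g_*}$, which is (iii). ∎

By M2, $\|\sum_j\psi_je^{ij\omega}-\Psi\|\le C|\omega|^\beta$. Parseval's identity and Lemma A.1(i) therefore give

$$
X_{n,t}:=n^{s-1/2}W_{n,t}=\sum_ug_u\zeta_{t-u}+r_{n,t},\qquad E\|r_{n,t}\|^2\le Cn^{-2\beta}.\tag{A.2}
$$

**Lemma A.2.**

*(i) A mean-square convergent sum $\sum_uA_u\varepsilon_u$ with bounded operators $A_u$ has kurtosis at most $B+3$.*

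*(ii) If $F$ has kurtosis at most $\kappa$, then $E\|F\|^4\le\kappa(E\|F\|^2)^2$. Moreover, for every $x$, $\Pr(\|x+F\|^2\ge E\|F\|^2/2)\ge1/(32\kappa)$.*

*(iii) Let $(x_u,y_u)$ be iid centered pairs. Suppose that $x_u$ and $y_u$ have bounded kurtosis, and that their covariances have trace at most $\mu_1$ and Hilbert–Schmidt norm at most $\mu_2$. For a finite matrix $A$, the form $\sum_{u,u'}A_{uu'}\langle x_u,y_{u'}\rangle$ has mean $\operatorname{tr}(A)E\langle x_1,y_1\rangle$ and variance at most*

$$
2\mu_2^2\|A\|_2^2+C\mu_1^2\sum_uA_{uu}^2 .
$$

*Proof.* For (i), expand the fourth moment of a sum of independent variables.

The first claim of (ii) is Minkowski's inequality applied to the squared coordinates of $F$. It implies $E\|x+F\|^4\le8\kappa(E\|x+F\|^2)^2$, and the Paley–Zygmund inequality gives the second claim.

In (iii), terms with different index sets $\{u,u'\}$ are uncorrelated. Also $E\langle x_u,y_{u'}\rangle^2\le\mu_2^2$ for $u\ne u'$, and $E\langle x_u,y_u\rangle^2\le C\mu_1^2$ by (ii). ∎

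**Lemma A.3.** *Let $Z_1,\dots,Z_N$ be adapted to a filtration. Suppose that each $Z_i$ is a predictable term plus a centered term $F_i$ that is independent of the past and has covariance $\Sigma$ and kurtosis at most $\kappa$. Let $S=\Sigma+\eta I$ with $\eta>0$, and suppose that $E\|S^{-1/2}Z_i\|^2\le D$ for all $i$.*

*Then, with probability at least $1-CD/N-4e^{-cN}$, every orthogonal projection $M$ that annihilates all the $Z_i$ satisfies*

$$
\|M\Sigma M\|\le\eta\qquad\text{and}\qquad M\preceq2\eta S^{-1}.
$$

*The constants depend only on $\kappa$.*

*Proof.* The first conclusion gives $\|S^{1/2}MS^{1/2}\|=\|MSM\|\le2\eta$, which is the second.

Put $\tilde Z_i=S^{-1/2}Z_i$ and $\tilde\Sigma=S^{-1}\Sigma$, so that $\operatorname{tr}\tilde\Sigma\le D$. If the first conclusion fails, some unit vector $u$ is orthogonal to all the $\tilde Z_i$ and has $\langle\tilde\Sigma u,u\rangle>1/2$. In a fixed orthonormal basis, finitely supported vectors are dense in every closed subspace of finite codimension. It therefore suffices to bound the probability that such a $u$ exists in a fixed finite-dimensional subspace $\mathcal E$, uniformly in $\mathcal E$.

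Define the random set

$$
\mathcal B=\Big\{x\in\mathcal E:\ \langle\tilde\Sigma x,x\rangle\ge\tfrac18,\ \ \sum_i\langle\tilde Z_i,x\rangle^2\le c_1N\Big\}.
$$

Fix $x$ with $\langle\tilde\Sigma x,x\rangle\ge1/8$. By Lemma A.2(ii), applied conditionally, the number of $i$ with $\langle\tilde Z_i,x\rangle^2\ge1/16$ stochastically dominates a binomial variable with parameters $N$ and $1/(32\kappa)$. So, for suitable $c_1,c_2>0$, we have $\Pr(x\in\mathcal B)\le e^{-c_2N}$ for every $x$. Let $\nu_y$ be the Gaussian law on $\mathcal E$ with mean $y$ and covariance $2I/(c_2N)$. Then $E\nu_0(\mathcal B)\le e^{-c_2N}$.

Let $c_3$ be small. We may assume $D\le c_3N$, since otherwise the claim is trivial. Outside an event of probability at most $D/(c_3N)$, we have $\sum_i\|\tilde Z_i\|^2\le c_3N^2$. If, in addition, $u$ exists, then under $x\sim\nu_u$:

- the mean of $\|\tilde\Sigma^{1/2}(x-u)\|^2$ is at most $2c_3/c_2$;
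- the mean of $\sum_i\langle\tilde Z_i,x\rangle^2$ is at most $2c_3N/c_2$.

Markov's inequality gives $\nu_u(\mathcal B)\ge1/2$. By the Cauchy–Schwarz inequality, $\nu_u(\mathcal B)^2\le e^{c_2N/2}\nu_0(\mathcal B)$. Hence $\nu_0(\mathcal B)\ge e^{-c_2N/2}/4$, an event of probability at most $4e^{-c_2N/2}$. ∎

**Lemma A.4.** *Under Assumptions M and V1, the projection of Section 3.2 has the following properties.*

*(i) $\operatorname{tr}(M\Lambda)\ge c\tau^2$ and $\|M\Lambda M\|_2\ge c\tau^2N^{-1/2}$.*

*(ii) There is a nonrandom operator $0\preceq M_0\preceq I$ with $\operatorname{tr}(M_0\Lambda)\le C\tau^2$ such that $M\preceq\Theta M_0$, where $\Theta=O_p(1)$.*

*(iii) $\|M\Lambda M\|_2=O_p(\ell_T\tau^2N^{-1/2})$.*

*Proof.* For $N=1$, take $M_0=I$. Otherwise V1 gives

$$
n_0^{-\beta}\asymp\tau,\qquad Nn_0\le CT,\qquad N^a\le CT^{2\beta},\qquad N_0\asymp N.\tag{A.3}
$$

(i) The kernel of $M$ has dimension at most $\sum_lN_l\le CN$. By the Courant–Fischer theorem, the $j$th eigenvalue of $M\Lambda M$ is at least $\lambda_{j+\lceil CN\rceil}$. Summing these bounds and their squares gives the claim.

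(ii) We apply Lemma A.3 to $Z_i=X_{n_0,k+iKn_0}$, $i\le N_0$. Let $F_i$ be the part of $Z_i$ generated by its latest $Kn_0$ innovations. By (A.2), $F_i$ is a term with covariance $g_*\Lambda$ plus a term with second moment at most $C\tau^2$.

For $0<\epsilon\le1$, put $J=\lceil\epsilon N\rceil$ and $\eta=J^{-a}$. Projecting off the first $J$ eigenfunctions of $\Lambda$ shows that the eigenvalues of $\Sigma$ beyond the $J$th sum to at most $C(J^{1-a}+\tau^2)\le C\eta J$. Hence $\operatorname{tr}(S^{-1}\Sigma)\le CJ$. Using $\|S^{-1}\|\le1/\eta$, we obtain in turn

$$
g_*\operatorname{tr}(S^{-1}\Lambda)\le2\operatorname{tr}(S^{-1}\Sigma)+C\tau^2/\eta\le CJ,
$$

$$
E\|S^{-1/2}Z_i\|^2\le C\operatorname{tr}(S^{-1}\Lambda)+C\tau^2/\eta\le CJ .
$$

Let $M_0$ be the operator $\eta S^{-1}$ for $\epsilon=1$. Then $\operatorname{tr}(M_0\Lambda)\le C\tau^2$. For general $\epsilon$, Lemma A.3 gives $M\preceq2\eta S^{-1}\preceq2\epsilon^{-a}M_0$ with probability at least $1-C\epsilon-o(1)$.

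(iii) We pass from one scale to the next. At scale $n_l$, put $T_i=k+iKn_l$ and

$$
Z_i=X_{n_l,T_i}=\sum_uH_u\varepsilon_{T_i-u},\qquad
e_i=g_*^{-1}\sum_{u<Kn_l}g_u\varepsilon_{T_i-u},\qquad
\Psi_l=g_*^{-1}\sum_{u<Kn_l}g_uH_u .
$$

Let $A_l=\Psi_lC_\varepsilon^{1/2}$. The Cauchy–Schwarz inequality and (A.2) give

$$
\|A_l-\Psi C_\varepsilon^{1/2}\|_2\le Cn_l^{-\beta}.\tag{A.4}
$$

For a nonrandom bounded operator $R$, the operators $Z_i\otimes Re_i-\Psi_lC_\varepsilon R^*$ are martingale differences. Let $\Xi_l(R)$ be their average over $i\le N_l$. Since $MZ_i=0$, we have $M\Psi_lC_\varepsilon R^*=-M\Xi_l(R)$. Also $E\|M_0^{1/2}Z_i\|^2\le C\tau^2$. Part (ii) and Lemma A.2 therefore give

$$
\|M\Psi_lC_\varepsilon R^*\|_2\le\Theta^{1/2}\|M_0^{1/2}\Xi_l(R)\|_2,\qquad
E\|M_0^{1/2}\Xi_l(R)\|_2\le\frac{C\tau\|RC_\varepsilon^{1/2}\|_2}{\sqrt{N_l}}.\tag{A.5}
$$

Put $x_l=\|MA_lA_l^*M\|_2$. We have $x_0\le\Theta^{1/2}\|MA_0A_0^*M_0^{1/2}\|_2$. So (A.5) with $R=M_0^{1/2}\Psi_0$ gives $x_0=O_p(\tau^2N^{-1/2})$.

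For $l\ge1$,

$$
\|MA_lA_{l-1}^*M\|_2\le\sqrt{x_lx_{l-1}}\le(x_l+x_{l-1})/2,
$$

and hence

$$
x_l\le x_{l-1}+2\|MA_l(A_l-A_{l-1})^*\|_2 .
$$

Let $l^*$ be the last index with $N_l\ge1$, so that $n_{l^*}\asymp T$. Apply (A.5) with $R=\Psi_l-\Psi_{l-1}$ and use (A.4). This gives $x_{l^*}\le x_0+O_p(\tau\sum_{l\le l^*}n_l^{-\beta}N_l^{-1/2})$. Moreover,

$$
\sum_{l\le l^*}n_l^{-\beta}N_l^{-1/2}\le C\tau N^{-1/2}+CT^{-1/2}\sum_{l\le l^*}n_l^{1/2-\beta}.
$$

The last term is $O(\tau\sqrt{n_0/T})$ if $\beta>1/2$, $O(T^{-\beta})$ if $\beta<1/2$, and $O(T^{-1/2}\log T)$ if $\beta=1/2$. In each case it is $O(\ell_T\tau N^{-1/2})$ by (A.3).

Finally, (A.4) gives $\|M\Lambda M\|_2\le2x_{l^*}+CT^{-2\beta}$, and $T^{-2\beta}\le C\tau^2/N$. ∎

**Lemma A.5.** *Let $\mathbf W$ be an $r\times r$ Wishart matrix with identity scale and $N\ge2r+6$ degrees of freedom. For symmetric $E_0$, the total variation distance between $\mathbf W$ and $\mathbf W+E_0$ is at most $CN^{-1/2}\|E_0\|_2$.*

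*Proof.* The density $f$ is proportional to $(\det\mathbf W)^\alpha e^{-\operatorname{tr}\mathbf W/2}$, with $\alpha=(N-r-1)/2>2$. Its extension by zero is twice continuously differentiable, with integrable derivatives. The distance is therefore at most $\int|\partial_{E_0}f|$, which is bounded by the square root of the Fisher information

$$
\alpha E\operatorname{tr}(\mathbf W^{-1}E_0\mathbf W^{-1}E_0)\le\alpha\operatorname{tr}\big(E[\mathbf W^{-2}]E_0^2\big).
$$

By von Rosen (1988), $E[\mathbf W^{-2}]=(N-1)\{(N-r)(N-r-1)(N-r-3)\}^{-1}I$. The claim follows. ∎

## B Proofs

### Proof of Proposition 3.1

The statistic is scale invariant, so we replace $W_{n,t}$ by $X_t=X_{n,t}$. Let $T_0=\lfloor T/2\rfloor$ and $\mathcal F=\mathcal F_{T_0}$. The projection $M$ is $\mathcal F$-measurable, and every contrast in the $\xi_i$ has $t\ge3T/4$.

Put $X_t^f=\sum_{u>T_0}g_{t-u}\zeta_u$, which is independent of $\mathcal F$. Lemma A.1(ii) and (A.2) give

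$$
E\|M_0^{1/2}X_t^f\|^2\le C\tau^2,\qquad E\|M_0^{1/2}(X_t-X_t^f)\|^2\le C\tau^2\epsilon_T^2,\tag{B.1}
$$

where $\epsilon_T=\delta(n/T)^{s+1/2}+n^{-\beta}/\tau$. By V2, $m\to\infty$ and $n^{-\beta}/\tau=o((mN)^{-1/2})$. Define $\xi_i^f$ as $\xi_i$, with $X^f$ in place of $X$. Lemma A.4(ii) and the Cauchy–Schwarz inequality yield

$$
\sum_i|\xi_i-\xi_i^f|=O_p(m\tau^2\epsilon_T)=o_p\big(\tau^2(m\delta+\sqrt{m/N})\big).\tag{B.2}
$$

This bounds the change in both the numerator and the denominator of $V$.

(i) Here $\delta=0$ and $g$ is a polynomial of degree below $Kn$. Given $\mathcal F$, the $\xi_i^f$ are therefore iid and centered. Their variance is $G(0)^2\|M\Lambda M\|_2^2\ge c\tau^4/N$. By Lemma A.2, their kurtosis is at most $(B+3)^2$.

The Berry–Esseen theorem for their sum, and Chebyshev's inequality for their sum of squares, show that the self-normalized sum converges to $\mathcal N(0,1)$ conditionally on $\mathcal F$, uniformly in $M$. The error (B.2) is negligible relative to the standard deviation of the sum.

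(ii) Write $\sum_i\xi_i^f=\sum_{u,u'>T_0}A_{uu'}\langle M\zeta_u,M\zeta_{u'}\rangle$, where

$$
A_{uu'}=\sum_ig_{t_i-u}\,g_{t_i-2Kn-u'} .
$$

Lemma A.1(ii) gives

$$
\operatorname{tr}A=mG(2Kn)+O\big(m\delta^2(n/T)^{2s+1}\big),\qquad
\|A\|_2^2\le C\sum_{i,i'}(1+|i-i'|)^{-4}\le Cm .
$$

Every nonzero term of $A_{uu}$ has $t_i-u\ge2Kn$ and so carries a factor $\delta$. Thus $|A_{uu}|\le C\delta/n$ and $\sum_uA_{uu}^2\le Cm\delta^2$.

By Lemmas A.1(iv) and A.4(i), the conditional mean of $\sum_i\xi_i^f$ is at least $cm\delta\tau^2$ in absolute value. By Lemmas A.2(iii) and A.4, its conditional standard deviation is

$$
O_p\big(\sqrt m\,\tau^2(\ell_TN^{-1/2}+\delta)\big).\tag{B.3}
$$

The same bounds for a single $i$ give

$$
E[(\xi_i^f)^2\mid\mathcal F]\le C\|M\Lambda M\|_2^2+C\delta^2\{\operatorname{tr}(M\Lambda)\}^2 .
$$

Hence $(\sum_i(\xi_i^f)^2)^{1/2}$ is also of order (B.3). Under $H_1(\rho_T)$, both (B.2) and (B.3) are $o_p(m\delta\tau^2)$, so $|V|\overset p\to\infty$. ∎

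### Proof of Proposition 3.2

Since $\mathcal R_T$ is nonincreasing, we may take $\rho=\rho_T$ equal to the stated bound in cases (iii) and (iv). In all cases $\rho\log T\to0$.

Let $d_0\ge0$ be an integer in the interior of $\mathcal D$. We construct stationary Gaussian series $u_t$ and obtain $Y_t$ by summing $d_0$ times from zero initial values. Under the null $u_t=v_t$, so $d=d_0$. Under the alternative $u_t=\Delta^\rho v_t$, so $d=d_0-\rho$. It suffices to make the total variation distance between the two laws of $(u_1,\dots,u_T)$, or between mixtures of such laws, tend to zero.

*Step 1: a moving average that imitates fractional noise.* The filter $\Delta^\rho$ has autocovariances $\chi_\rho(0)=1+O(\rho^2)$ and $|\chi_\rho(h)|\le C\rho/|h|$, because the formula in (A.1) holds for all $h\ge1$ when $s=\rho$. For $1\le\nu\le2T$, put

$$
f_\nu(\omega)=\sum_{|h|\le\nu}\chi_\rho(h)e^{ih\omega}.
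$$

The Fourier coefficients of $f_\nu-1$ have absolute sum $O(\rho\log T)\le1/2$. So those of $1/f_\nu$ and of $\log f_\nu$ have bounded absolute sums. The identity $(\log f_\nu)'=f_\nu'/f_\nu$ shows that the coefficients $\varphi_h$ of $\log f_\nu$ satisfy $|h\varphi_h|\le C\rho$.

By the Fejér–Riesz theorem, the outer factor

$$
\theta^{(\nu)}(z)=\exp\Big(\varphi_0/2+\sum_{h\ge1}\varphi_hz^h\Big)
$$

is a polynomial of degree at most $\nu$ with $|\theta^{(\nu)}(e^{i\omega})|^2=f_\nu(\omega)$. Differentiating the exponential gives

$$
\sum_h|\theta_h^{(\nu)}|\le C,\qquad |\theta^{(\nu)}_h|\le C\rho/h\ \ (h\ge1),\qquad \theta^{(\nu)}(1)^2=1+o(1).\tag{B.4}
$$

Let $\Omega_\nu$ and $\Omega$ be the Toeplitz covariance matrices of order $2T$ generated by $\theta^{(\nu)}(L)$ and $\Delta^\rho$. Their spectra lie in $[1/2,3/2]$, and

$$
\|\Omega_\nu-\Omega\|_2^2\le C\rho^2T/\nu,\qquad \Omega_{2T}=\Omega.\tag{B.5}
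$$

*Step 2: a diagonal construction.* Fix an orthonormal basis. For $i\ge0$, let block $i$ consist of the coordinates $2^i\le j<2^{i+1}$. For an integer $i_0\ge0$ to be chosen, put

$$
b_i=\frac{(1+i)^{-2}+(1+|i-i_0|)^{-2}}{10},\qquad
\sigma_i=2^{-i(a-1)/2}b_i^{-1/2},
$$

$$
\bar\nu_i=\Big(\frac{b_i}{\rho\sigma_i}\Big)^{1/\beta},\qquad
\nu_i=\min\{2T,\lfloor\bar\nu_i\rfloor\}.
$$

Then $\sum_ib_i<1/2$, $\sum_i\sigma_i\le C$, and $\nu_i\ge1$ for large $T$.

The innovation coordinates are independent, with variance $b_i2^{-i}$ in block $i$. On that block, let $\sum_h\psi_hz^h$ be multiplication by $\sigma_i\theta^{(\nu_i)}(z)$ under the null, and by $\sigma_i$ under the alternative. The long-run variances in block $i$ are $2^{-ia}(1+o(1))$. By (B.4),

$$
\sum_hh^\beta\|\psi_h\|\le C\sum_i\sigma_i\rho\nu_i^\beta\le C\sum_ib_i\le C .
$$

So Assumption M holds for $B\ge B_0(a,\beta)$.

By (B.5), block $i$ has the same law under both hypotheses if $\nu_i=2T$. In any case its Kullback–Leibler divergence is at most $C\mathcal I_i$, where

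$$
\mathcal I_i:=2^i\rho^2T/\bar\nu_i\le C\rho^{2+1/\beta}\,T\,2^{i(1-q)}(1+|i-i_0|)^{3/\beta}.\tag{B.6}
$$

In case (i), $q>1$. With $i_0=0$, the total divergence is $O(\rho^{2+1/\beta}T)=o(1)$.

In cases (ii) and (iii), take $2^{i_0}\asymp T^{2\beta/a}$. Since $\rho=o(T^{-\beta/a})$, we have $\nu_i=2T$ for all $i\ge i_0$. In case (ii), $q<1$, and the sum of (B.6) over $i<i_0$ is $O((T^\gamma\rho)^{2+1/\beta})=o(1)$. In case (iii), $q=1$, and this bound gains a factor $(\log T)^{1+3/\beta}$, so it still tends to zero. Pinsker's inequality settles cases (i)–(iii).

*Step 3: hiding the small blocks.* In case (iv) we confine a range of blocks to low frequencies and rotate them at random. Choose the following quantities in order.

- Take $i_1=O(\log T)$ such that $2^{i_1}\ge T^2$ and $\nu_i=2T$ for all $i>i_1$, whatever $i_0$ is.
- Take $\eta=T^{-C_1}$, with $C_1$ so large that $\eta\,2^{ai_1}T^2\to0$.
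- Take $J=\lceil C_2\log T\rceil$, with $C_2$ so large that $2^{-J}\sqrt T/\eta\to0$.
- Let $N=2^{i_0}$ be the least power of two with $N^{1+q}\ge32TJ$, and put $l=\lfloor N^q/J\rfloor$.

Define $\phi(z)=\{(1+z+\dots+z^{l-1})/l\}^J$. Its coefficients form a probability vector, and its degree is at most $N^q\le T$. For $2\pi/l\le|\omega|\le\pi$, we have $|\phi(e^{i\omega})|\le2^{-J}$.

Let $y_t\in\mathbb R^p$ collect blocks $i_0,\dots,i_1$ of the series $u_t$ from Step 2. For an orthogonal $p\times p$ matrix $U$, replace $y_t$ by

$$
U\phi(L)y_t+\eta z_t .\tag{B.7}
$$

Here $z_t$ is built from a further independent standard Gaussian white noise in $\mathbb R^p$. This noise is filtered by $\theta^{(2T)}(L)$ under the null and by $\Delta^\rho$ under the alternative. By (B.5), $(z_1,\dots,z_T)$ has the same law under both.

We check Assumption M for every $U$. Since $(h+h')^\beta\le h^\beta+h'^\beta$, the filter $\phi$ adds at most $CN^{q\beta}\sum_{i\ge i_0}\sigma_i\le C$ to the bound on $\sum_hh^\beta\|\psi_h\|$. The term $\eta z_t$ is generated by $p$ additional innovation coordinates of variance $\eta$, with filter coefficients of order $\eta^{1/2}$; we identify $\mathcal H\oplus\mathbb R^p$ with $\mathcal H$. Its contributions to M1 and M2 are $o(1)$. Finally, $\phi(1)=1$ and $\eta^2=o(2^{-ai_1})$, so M3 is preserved.

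We give $U$ the Haar distribution. The blocks $i>i_1$ have equal laws. By (B.6), the blocks $i<i_0$ contribute a vanishing distance, because

$$
\sum_{i\le i_0}\mathcal I_i\le C\rho^{2+1/\beta}TN^{1-q}\le C(\log T)^{\frac{1-q}{1+q}-\frac{2+1/\beta}{3}}\to0.\tag{B.8}
$$

These parts are independent of (B.7), which remains to be treated.

*Step 4: reduction to a Gram matrix.* Let $\mathbf Y$ be the $2T\times p$ matrix with rows $y_{1-T},\dots,y_T$. The data (B.7) equal $\Phi\mathbf YU^\top+\eta\mathbf Z$, where $\Phi$ consists of the last $T$ rows of the $2T\times2T$ circulant matrix of $\phi$.

Let the columns of $Q$ be the real orthonormal Fourier vectors of length $2T$ with frequencies $|\omega|<2\pi/l$. Their number $r\le4T/l+1$ satisfies $N\ge2r+6$ for large $T$. Also $\|\Phi(I-QQ^\top)\|\le2^{-J}$.

Given $(\mathbf Y,U)$, replacing $\Phi$ by $\Phi QQ^\top$ only shifts the mean of a Gaussian law whose covariance is at least $\eta^2I/2$. Since $E\|\mathbf Y\|_2\le C\sqrt T$, the replacement costs $O(2^{-J}\sqrt T/\eta)=o(1)$ in total variation.

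After the replacement, the data are the same randomized function of $Q^\top\mathbf YU^\top$ under both hypotheses. By Haar invariance, the conditional law of this matrix given $\mathbf Y$ depends only on $Q^\top\mathbf Y\mathbf Y^\top Q$. It therefore suffices to compare the laws of this Gram matrix. Multiplied by $N^a$, it is distributed as

$$
\sum_{i=i_0}^{i_1}2^{-a(i-i_0)}R_i\mathbf W_iR_i\ \ \text{(null)},\qquad
\sum_{i=i_0}^{i_1}2^{-a(i-i_0)}R\mathbf W_iR\ \ \text{(alternative)}.
$$

Here the $\mathbf W_i$ are independent $r\times r$ Wishart matrices with identity scale and $2^i$ degrees of freedom, and

$$
R_i=(Q^\top\Omega_{\nu_i}Q)^{1/2},\qquad R=(Q^\top\Omega Q)^{1/2}.
$$

*Step 5: the first block masks the others.* Replacing $R_{i_0}$ by $R$ costs at most $C\mathcal I_{i_0}^{1/2}$, by Step 2. The two sums then differ by

$$
E_0=\sum_{i_0<i\le i_1}2^{-a(i-i_0)}(R\mathbf W_iR-R_i\mathbf W_iR_i),
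$$

which is independent of $\mathbf W_{i_0}$.

The square root is Lipschitz in Hilbert–Schmidt norm on symmetric matrices with spectrum in $[1/2,3/2]$. Also $\bar\nu_i\ge c\bar\nu_{i_0}$ for $i\ge i_0$. So (B.5) gives $\|R-R_i\|_2\le C\rho\sqrt{T/\bar\nu_{i_0}}$. Since $r\le2^i$, we have $E\|\mathbf W_i\|\le C2^i$. Using $a>1$,

$$
E\|E_0\|_2\le CN\rho\sqrt{T/\bar\nu_{i_0}}=C\sqrt{N\mathcal I_{i_0}} .
$$

Condition on $(\mathbf W_i)_{i>i_0}$ and apply Lemma A.5 to $\mathbf W_{i_0}$, with shift $R^{-1}E_0R^{-1}$. The remaining distance is at most $C\mathcal I_{i_0}^{1/2}$, which tends to zero by (B.8). ∎

### Proof of Proposition 3.3

Let $X_i^\circ$ be $W_i^\circ$ normalized as in (A.2), and note that $(n^\circ)^{-2\beta}\asymp(N^\circ)^{-4}$. The proof of Lemma A.4(ii) uses only one scale, the upper bound in M3, and $n_0^{-\beta}=O(\tau)$. It therefore applies to $M^\circ$, with $\min\{a,5\}$ in place of $a$. Hence the average of $\|M^\circ X_i^\circ\|^2$ over $N^\circ<i\le2N^\circ$ is $O_p((N^\circ)^{1-\min\{a,5\}})$.

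Suppose that $a<5$. Then $\operatorname{tr}(M^\circ\Lambda)\ge c(N^\circ)^{1-a}$, which dominates the remainder in (A.2). So the part of $M^\circ X_i^\circ$ generated by its latest $Kn^\circ$ innovations has conditional second moment at least $c(N^\circ)^{1-a}$. By Lemma A.2(ii) and binomial domination, the same average is at least $c(N^\circ)^{1-a}$ with probability tending to one.

The same arguments show, for every $a$, that the average of $\|X_i^\circ\|^2$ is bounded away from zero and infinity in probability. Thus $\hat a=a+O_p(1/\log T)$ if $a<5$, and $\hat a\ge5-o_p(1)$ otherwise.

If $a>2\beta+1$, the choice $N=1$ is made with probability tending to one. If $a<2\beta+1$, the selected $N$, $n_0$ and $n$ are within factors $O_p(1)$ of those in (3.1), because $T^{O(1/\log T)}=O(1)$. If $a=2\beta+1$, either formula for $N$ may be selected. Both satisfy Assumption V and give the same bound on $n/(TN)$.

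Because of the rounding, for each $\epsilon>0$ the selected tuning belongs, with probability at least $1-\epsilon$, to a bounded number of nonrandom sequences. Each satisfies Assumption V, with $\sqrt{n/(TN)}=O(c_T^{5/2}T^{-\gamma})$. The selection is $\mathcal F$-measurable, and the null limit in Proposition 3.1 holds conditionally on $\mathcal F$. Both conclusions follow. ∎

### Proof of Proposition 3.4

Let $\mathcal T=(3T/4,T]\cap\mathbb Z$, and let $\varrho_T$ be the sum of the three terms in the statement. By (B.1),

$$
n^{2s-1}Q_n=\sum_{u,u'>T_0}A_{uu'}\langle M\zeta_u,M\zeta_{u'}\rangle+O_p(T\tau^2\varrho_T),\qquad
A_{uu'}=\sum_{t\in\mathcal T}g_{t-u}g_{t-u'} .
$$

Let $\tilde A$ be $A$ with $G(0)$ subtracted from the diagonal entries indexed by $\mathcal T$. By Lemma A.1(ii), $|\tilde A_{uu'}|\le C(1+|u-u'|/n)^{-2}$, so $\|\tilde A\|_2^2\le CTn$. The diagonal of $\tilde A$ consists of end effects:

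$$
\sum_u\tilde A_{uu}^2\le C\sum_jjg_j^2\le Cn,\qquad
|\operatorname{tr}\tilde A|=\sum_{t\in\mathcal T}\sum_{u\le T_0}g_{t-u}^2\le CT(n/T)^{2s+1}.
$$

Put $Q^*=\sum_{u\in\mathcal T}\|M\zeta_u\|^2$. Lemmas A.2(iii) and A.4, together with $N=O(T)$, give

$$
n^{2s-1}Q_n=G(0)Q^*+O_p(T\tau^2\varrho_T).
$$

By Chebyshev's inequality, $Q^*\ge cT\tau^2$ with probability tending to one. The same expansion holds at scale $2n$ with the same $Q^*$, so $Q^*$ cancels in the ratio. By Lemma A.1(i),

$$
Q_{2n}/Q_n=2^{1-2s}\{1+O_p(\varrho_T)\}.
$$

Taking logarithms proves the claim. ∎

### Proof of Proposition 3.5

Write $\mathsf P$ for any factor of the form $Cp^C$ whose constants do not depend on $b$.

*The projection.* Write $Z_i=\Delta^kY_{k+ip}=\sum_uH_u\varepsilon_{k+ip-u}$, where $\sum_u\|H_u\|\le C$. In Lemma A.3, take $\Sigma=\sum_{u<p}H_uC_\varepsilon H_u^*$ and $\eta=J^{-a}$, for an integer $J\le N$.

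The operator $\Sigma$ is the sum of a nonnegative operator of rank at most $pJ$ and one of trace at most $CJ^{1-a}$. Hence $\operatorname{tr}(S^{-1}\Sigma)\le CpJ$. Since $\sum_j\psi_jz^j=(1-z)^{-s}\sum_uH_uz^u$, the Cauchy–Schwarz inequality gives

$$
\psi_jC_\varepsilon\psi_j^*\preceq\mathsf P\Sigma\qquad(j<p).
$$

The tail $\sum_{j\ge p}\|\psi_j\|$ is smaller than every power of $1/T$. Therefore $E\|S^{-1/2}Z_i\|^2\le\mathsf PJ$.

Choose $J=\lceil N/p^{C_3}\rceil$, with $C_3$ so large that this bound is $o(N)$, and put $M_0=\eta S^{-1}$. With probability tending to one, Lemma A.3 gives $M\preceq2M_0$ and, for all $j<p$,

$$
\operatorname{tr}(M_0\psi_jC_\varepsilon\psi_j^*)\le\mathsf P\tau^2,\qquad \|M\psi_jC_\varepsilon\psi_j^*M\|\le\mathsf P\tau^2/N .
$$

On this event, for $j,j'<p$, the operator $\Sigma_{jj'}=M\psi_jC_\varepsilon\psi_{j'}^*M$ has trace norm at most $\mathsf P\tau^2$ and Hilbert–Schmidt norm at most $\mathsf P\tau^2N^{-1/2}$. Lemma A.4(i) also holds, since the kernel of $M$ has dimension at most $N$.

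In the test contrasts we now drop the coefficients $\psi_j$ with $j\ge p$. The resulting errors are smaller than every power of $1/T$. We take $b$ so large that $\mathsf P/n\to0$ for the finitely many factors $\mathsf P$ below.

*The null.* Each contrast depends on at most $Kn+p\le2Kn$ consecutive innovations. So the $\xi_i$ are conditionally iid and centered, with bounded kurtosis. The conditional covariance of $MX_{n,t}$ is $\sum_{j,j'}G(j-j')\Sigma_{jj'}$. By Lemma A.1(i), it is within $\mathsf P\tau^2/(n\sqrt N)$ of $G(0)M\Lambda M$ in Hilbert–Schmidt norm. The conditional variance of $\xi_i$ is thus at least $c\tau^4/N$, and the proof of Proposition 3.1(i) applies.

*The alternative.* As in (B.2), innovations dated $T_0$ or earlier contribute $O_p(\mathsf Pm\tau^2\delta(n/T)^{3/2})=o_p(m\delta\tau^2)$.

What remains of $\sum_i\xi_i$ is a sum of $p^2$ bilinear forms in $(M\psi_j\varepsilon_u,M\psi_{j'}\varepsilon_{u'})$. Their matrices are those in the proof of Proposition 3.1(ii), with the two filters shifted by $j,j'<p\le Kn/2$. They obey the same bounds on the Hilbert–Schmidt norm and on the diagonal. Up to $o(m\delta\tau^2)$, the conditional mean is

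$$
m\sum_{j,j'}G(2Kn+j'-j)\operatorname{tr}\Sigma_{jj'}=mG(2Kn)\operatorname{tr}(M\Lambda)+O(\mathsf Pm\delta\tau^2/n),
$$

by Lemma A.1(iv). This is at least $cm\delta\tau^2$ in absolute value.

By Lemma A.2(iii), the fluctuation of this sum and the root of the corresponding sum of squares are both $O_p(\mathsf P\sqrt m\,\tau^2(N^{-1/2}+\delta))$. Since $mN\asymp T^2/(np)$, this is $o_p(m\delta\tau^2)$ when $\delta\ge T^{-1}\log^bT$ and $b$ is large enough. Hence $|V|\overset p\to\infty$. ∎
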